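# A Sharp Form of Mariconda's Existence Theorem for Non-convex Variational Problems

Claude

*Autonomous unpublished manuscript*

We prove that $\int_0^T L(t,x,x')\,dt$ attains its minimum if there is a relaxed minimizer along which $L$ has a one-sided quadratic bound in $x$ and a certain strict monotonicity in time does not occur. For $L$ coercive and concave in $x$ this weakens Mariconda's condition, and it is optimal among conditions on the velocities and supergradients when these are bounded and the velocities are distinct. Concavity alone is not sufficient.

## INTRODUCTION

Let (P) be the problem of minimizing
$$I(x)=\int_0^T L(t,x(t),x'(t))\,dt$$
among the $x\in W^{1,r}([0,T],\mathbb R^n)$, $r\ge1$, with $x(0)=a$, $x(T)=b$ and $x'(t)\in\Phi(t)$ a.e. No convexity in $x'$ is assumed. Cellina and Colombo [5] proved existence for coercive $L=g(t,x)+h(t,x')$ with $g$ concave in $x$. Mariconda [11, Theorem 3] treated any coercive $L$ concave in $x$, provided that the relaxed problem has a solution $(\hat x,p_i,v_i)$ with
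$$\bigcap_{i=1}^{n+1}\partial_x\big(-L(t,\hat x(t),v_i(t))\big)\ne\emptyset\quad\text{a.e.}\tag{C}$$
He left open whether concavity alone is enough.

Condition (C) asks that supergradients $\delta_i(t)$ of $L(t,\cdot,v_i(t))$ at $\hat x(t)$ can be chosen equal. We replace it by a much weaker condition (M). For $n=1$, (M) says that the quotient
$$\frac{\delta_1-\delta_2}{v_1-v_2},$$
which (C) requires to vanish, *is not strictly decreasing on any set of positive measure where $p_1p_2>0$*. For $n>1$ a symmetric matrix takes the place of the quotient.

Theorem 2 shows that (M) gives existence. It uses neither concavity nor coercivity, only a relaxed solution along which $L$ has a local quadratic upper bound in $x$ with summable coefficients. Existence also follows from a still weaker condition (J). When the bound is an equality, as for coercive $L$ affine in $x$, (J) holds exactly when the given relaxed solution is a limit of solutions to (P) with the same velocities. Theorem 3 shows that (M) is optimal for bounded data with distinct velocities. Among the applications is a necessary and sufficient existence criterion for a class of multi-well integrands in any dimension (Theorem 5). Examples 1 and 2 answer Mariconda's question in the negative.

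Raymond [14] and Balder [1] extended [5] to linear control systems, and Bressan and Piccoli [2] proved a bang-bang theorem for concave multifunctions. For autonomous scalar integrals see [3]. Other results, such as [13] and the Palais–Smale approach of [7], rest on conditions that exclude chattering. Here the relaxed solution may chatter on all of $[0,T]$. We know of no earlier sharp form of (C).

Two of our tools are borrowed. The monotone matrix, and its construction from a value function, come from singular linear-quadratic control (Jacobson and Speyer [9], Molinari [12]). The category method goes back to Cellina [4], and we use it through points of continuity, as Kirchheim does in [10]. The link between them is Lemma 2, which produces rapidly oscillating null variations from finitely many given ones.

## ASSUMPTIONS AND PRELIMINARY RESULTS

Throughout, $L$ is a Carathéodory function and $\Phi$ is measurable with non-empty closed values. An integral whose positive part diverges equals $+\infty$, and a *solution* is a minimizer with finite value. A *weight* is a measurable map $q=(q_i)$ on $[0,T]$ with $q_i\ge0$ and $\sum q_i=1$. It is *pure* if every $q_i$ takes only the values $0$ and $1$. The relaxed problem is
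$$\text{minimize }\int_0^T\sum_{i=1}^{n+1}p_i(t)L(t,x(t),v_i(t))\,dt\tag{PR$'$}$$
over weights $p$, measurable $v_i(t)\in\Phi(t)$, and $x\in W^{1,r}$ with $x'=\sum p_iv_i$, $x(0)=a$, $x(T)=b$. The following hypothesis is assumed only where stated.

**Hypothesis (H).** Some admissible $x$ has $I(x)<\infty$, and there are $\alpha\in L^1$ and $\beta\ge0$ such that:

- if $r=1$, then $L\ge\alpha(t)-\beta|x|+\Psi(|\xi|)$, with $\Psi$ convex, nondecreasing and superlinear;
- if $r>1$, then $L\ge\alpha(t)-\beta|x|^r+\gamma|\xi|^r$, with $\gamma>0$ and $\beta/\gamma<\inf\{\|y'\|_r^r: y\in W^{1,r}_0,\ \|y\|_r=1\}$.

Let $L^{**}$ be the bipolar in $\xi$ of the function equal to $L$ on $\Phi(t)$ and to $+\infty$ elsewhere.

**Theorem 1** [8, Chaps. VIII, IX]. *Under (H), problem (PR′) has a solution, and every solution satisfies $\sum p_iL(t,\hat x,v_i)=L^{**}(t,\hat x,\hat x')$ a.e.*

We use Liapunov's theorem in the following form. If $p$ is a weight and the $f_i$ are measurable vector functions with $\sum p_i|f_i|\in L^1$, then there is a pure weight $q$, with $q_i=0$ where $p_i=0$, such that $\int\sum q_if_i=\int\sum p_if_i$. To see this, apply [6, Chap. 16] to $(f_i,|f_i|)$ on countably many sets on which the $f_i$ are bounded and $\{i:p_i>0\}$ is constant.

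Fix a solution $(\hat x,p,v)$ to (PR′), and put $L_i(t)=L(t,\hat x(t),v_i(t))$ and $D_{ij}=\{p_ip_j>0\}$.

**Definition.** A *support* consists of measurable functions $\delta_i$, a symmetric matrix function $K\in L^1$ and a number $\epsilon_0>0$ such that, for a.e. $t$ with $p_i(t)>0$ and all $|y|\le\epsilon_0$,
$$L(t,\hat x+y,v_i)\le L_i+\langle\delta_i,y\rangle+\tfrac12\langle Ky,y\rangle,\tag{1}$$
and such that $\sum p_i\rho_i\in L^1$, where $\rho_i=1+|v_i|^r+|L_i|+|\delta_i|$. The support is *exact* if (1) is an equality.

**Remark 1.** Suppose that (H) holds and that each $L(t,\cdot,v_i(t))$ is concave on the closed ball of radius $\epsilon_0$ about $\hat x(t)$. Then any measurable choice of supergradients $\delta_i$ is a support with $K=0$. Indeed, (H) gives the summability of $\sum p_i(|v_i|^r+|L_i|)$, and $y=-\epsilon_0\delta_i/|\delta_i|$ in (1) gives $\epsilon_0|\delta_i|\le L_i-\alpha+C$.

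**Remark 2.** If a support exists, then $\inf(\mathrm P)=\min(\mathrm{PR}')$. Apply Liapunov's theorem to $(v_i,L_i,\rho_i)$ on each interval of a partition of mesh $T/k$. The resulting admissible $x^k$ converge uniformly to $\hat x$, and (1) gives $\limsup I(x^k)\le\min(\mathrm{PR}')$.

Given a support, set
$$S(t)=\int_0^tK\,ds,\qquad d_i=\delta_i-Sv_i .$$
Thus $d_i=\delta_i$ when $K=0$. Let $\mathcal U$ be the Banach space of measurable $u=(u_1,\dots,u_{n+1})$ with $\sum u_i=0$, $u_i=0$ where $p_i=0$, and $\|u\|=\int\sum|u_i|\rho_i<\infty$. Put
$$\varphi_u(t)=\int_0^t\sum u_iv_i\,ds,\qquad Q(u)=\int_0^T\Big\langle\sum u_id_i,\varphi_u\Big\rangle dt,$$
$$\mathcal U_0=\{u\in\mathcal U:\varphi_u(T)=0\},\qquad\mathcal A=\{u\in\mathcal U_0:p+u\ge0\}.$$
We write $\mathbf e_i$ for the coordinate vectors in the space of weights. Symmetric matrices are ordered as quadratic forms.

**Definition.** Let $w,d:[0,T]\to\mathbb R^n$ be measurable. A set $E$ of positive measure, on which $w$ and $d$ are bounded, is an *obstruction* for $(w,d)$ if there is a nonincreasing symmetric matrix function $P$ on $[0,T]$ such that, for every $s\in E$,
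$$\langle d(t),w(s)\rangle=\langle P(t)w(t),w(s)\rangle\quad\text{for all }t\in E,\tag{2}$$
$$t\mapsto\langle P(t)w(s),w(s)\rangle\quad\text{is strictly decreasing on }E.\tag{3}$$

Subsets of positive measure of an obstruction are obstructions, and $w\neq0$ on an obstruction.

**Remark 3.** Suppose that $w$ is parallel to a fixed unit vector $e$, as is always the case for $n=1$. Then an obstruction exists if and only if $\mu=\langle d,w\rangle/|w|^2$ is strictly decreasing on some subset of $\{w\ne0\}$ of positive measure. In one direction, (2) gives $\mu=\langle Pe,e\rangle$ on $E$. In the other, pass to a subset where $w,d,\mu$ are bounded, and take for $P$ a bounded nonincreasing extension of $\mu$ times the identity.

Our two conditions are the following.

**(M)** For $i\ne j$, the set $D_{ij}$ contains no obstruction for $(v_i-v_j,\,d_i-d_j)$.

**(J)** For $i\neq j$ and a.e. $t\in D_{ij}$, the vector $v_i(t)-v_j(t)$ belongs to
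$$V(t)=\operatorname{span}\{\varphi_u(t):u\in\mathcal A,\ Q(u)\le0\}.$$

**Lemma 1.** *The form $Q$ is nonnegative on $\mathcal U_0$, so that $\mathcal N=\{u\in\mathcal U_0:Q(u)=0\}$ is a closed subspace. If $u\in\mathcal A$ and $\|\varphi_u\|_\infty\le\epsilon_0$, then the cost of $(\hat x+\varphi_u,p+u,v)$ is at most $\min(\mathrm{PR}')+Q(u)$, with equality if the support is exact.*

*Proof.* Such a triple is admissible, by Jensen's inequality. Multiply (1), with $y=\varphi_u$, by $p_i+u_i$, sum and integrate. Since $\frac12\int\langle K\varphi_u,\varphi_u\rangle=-\int\langle S\varphi_u',\varphi_u\rangle$, the cost is at most
$$\min(\mathrm{PR}')+\Lambda(u)+Q(u),\qquad\Lambda(u)=\int_0^T\sum\big(u_iL_i+p_i\langle\delta_i,\varphi_u\rangle\big)dt .$$
If $u\in\mathcal U_0$ and $|u_i|\le Cp_i$ for some $C$, this applies to $\pm su$ for small $s$. Minimality then gives $\Lambda(u)=0$ and $Q(u)\ge0$.

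By truncation, the $u$ with $|u_i|\le Cp_i$ for some $C$ form a dense subspace of $\mathcal U$. Since $\mathcal U_0$ is closed and of finite codimension, those lying in $\mathcal U_0$ are dense in it. Both $\Lambda$ and $Q$ are continuous, so $\Lambda=0$ and $Q\ge0$ on $\mathcal U_0$. ∎

**Lemma 2.** (a) *For $u\in\mathcal N$ there is a primitive $\psi$ of $\sum u_id_i$ such that, for every $\tilde u\in\mathcal U$,*
$$\Big\langle\sum\tilde u_id_i,\varphi_u\Big\rangle=\langle\psi,\varphi_{\tilde u}'\rangle\quad\text{a.e.}\tag{4}$$

(b) *Let $u^1,\dots,u^h\in\mathcal N$ and $\varphi_l=\varphi_{u^l}$. Suppose that, on a measurable set $E\subset D_{ij}$, the functions $\rho_i,\rho_j$ are bounded and $v_i-v_j=\sum\kappa_l\varphi_l$ with $\kappa_l$ bounded and measurable. For bounded measurable $\theta$ vanishing off $E$, put*
$$\lambda_l(t)=\int_0^t\theta\kappa_l\,ds,\qquad z=\theta(\mathbf e_i-\mathbf e_j)+\sum\lambda_lu^l .$$
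*Then $\varphi_z=\sum\lambda_l\varphi_l$ and $z\in\mathcal N$.*

*Proof.* (a) Let $\psi_0$ be any primitive. Since $Q\ge0$ on $\mathcal U_0$ and $Q(u)=0$, the polar form of $Q$ vanishes at $(u,\tilde u)$ for every $\tilde u\in\mathcal U_0$. After an integration by parts, this says that the linear functional
$$\tilde u\mapsto\int_0^T\Big(\Big\langle\sum\tilde u_id_i,\varphi_u\Big\rangle-\langle\psi_0,\varphi_{\tilde u}'\rangle\Big)dt$$
vanishes on $\mathcal U_0$. On $\mathcal U$ it therefore equals $\langle c,\varphi_{\tilde u}(T)\rangle$ for some $c\in\mathbb R^n$. With $\psi=\psi_0+c$, the two sides of (4) have the same integral. Replacing $\tilde u$ by $\chi_G\tilde u$, with $G$ an arbitrary measurable set, gives (4).

(b) We have $\sum\lambda_l'\varphi_l=\theta(v_i-v_j)$. Hence $\varphi_z=\sum\lambda_l\varphi_l$ and $z\in\mathcal U_0$. Let $\psi_l$ correspond to $u^l$ by (a), and set
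$$G_{lk}=\langle\psi_l,\varphi_k\rangle,\qquad H_{lk}=\langle\psi_l,\varphi_k'\rangle .$$
By (4), $H_{lk}=\langle\psi_k',\varphi_l\rangle$, so $G_{lk}'=H_{lk}+H_{kl}$. As $G(0)=0$, the matrix $G$ is symmetric. Using (4) with $\tilde u=z$, we obtain
$$Q(z)=\int_0^T\sum_l\lambda_l\langle\psi_l,\varphi_z'\rangle\,dt=\int_0^T\sum_{l,k}\big(\lambda_l\lambda_k'G_{lk}+\lambda_l\lambda_kH_{lk}\big)dt=\frac12\Big[\sum_{l,k}G_{lk}\lambda_l\lambda_k\Big]_0^T .$$
This is zero, because $G(0)=G(T)=0$. ∎

**Lemma 3.** *Let $y_k:[0,T]\to\mathbb R^n$ be absolutely continuous, with $y_k\to0$ pointwise, and let $Y(t)=\operatorname{span}\{y_k(t):k\ge1\}$. Then $\operatorname{dist}(y_k'(t),Y(t))\to0$ a.e.*

*Proof.* Split $[0,T]$ into countably many measurable sets, on each of which a fixed finite subfamily of the $y_k$ is a basis of $Y(t)$. Let $\Omega$ be the exterior product of this subfamily ($\Omega=1$ if it is empty). On the set in question $y_k\wedge\Omega=0$, so the derivative of this function vanishes a.e. there. Therefore, a.e. on that set,
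$$|\Omega|\operatorname{dist}(y_k',Y)=|y_k'\wedge\Omega|=|y_k\wedge\Omega'|\to0.\qquad∎$$

Given $w,d$ and a bounded measurable $\theta$ vanishing outside a set on which they are bounded, write
$$y_\theta(t)=\int_0^t\theta w\,ds,\qquad\Gamma_t(\theta)=\int_0^t\theta\langle d,y_\theta\rangle\,ds .$$

**Lemma 4.** *Let $E$ be an obstruction for $(w,d)$. Then $\Gamma_T(\theta)\ge-C|y_\theta(T)|^2$ for all bounded $\theta$ vanishing off $E$. Moreover, there is $E_0\subset E$ of positive measure such that $\Gamma_T(\theta)>0$ whenever $|\theta|=\frac12\chi_{E_0}$ and $y_\theta(T)=0$.*

*Proof.* On $(0,T)$ write $-dP=R\,\nu$, where $\nu$ is a positive measure and $R(t)\ge0$. The function $y=y_\theta$ takes values in the span of $w(E)$. So (2) and an integration by parts give
$$\Gamma_T(\theta)=\int_0^T\langle Py',y\rangle\,dt=\tfrac12\langle P(T-)y(T),y(T)\rangle+\tfrac12\int_{(0,T)}\langle Ry,y\rangle\,d\nu .\tag{5}$$
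This proves the first claim.

Suppose that no $E_0$ exists. Cut $[0,T]$ into $k$ equal intervals, and apply this assumption to the part of $E$ in each of them. Adding the resulting functions and using (5), we find $\theta_k$ with $|\theta_k|=\frac12\chi_E$ a.e. such that $y_k=y_{\theta_k}$ vanishes at the nodes and $Ry_k=0$ $\nu$-a.e. Then $y_k\to0$ uniformly, and Lemma 3 gives $w(t)\in Y(t)$ a.e. on $E$.

Let $h=\max_t\dim Y(t)\ge1$. Choose $h$ of the $y_k$ whose exterior product $\Omega$ is not identically zero, and let $\Delta$ be a component of $\{\Omega\ne0\}$. On $\Delta$ these functions form a basis of $Y(t)$, and their derivatives lie in $Y(t)$ a.e. Hence $\Omega'$ is a multiple of $\Omega$ a.e. on $\Delta$, and $Y(t)$ is a constant space $Y$ there.

Since $\Omega$ vanishes at the endpoints of $\Delta$, it is not constant on $\Delta$, and so $|E\cap\Delta|>0$. For a.e. $s\in E\cap\Delta$ we have $w(s)\in Y$, and thus $R(\cdot)w(s)=0$ $\nu$-a.e. on $\Delta$. Then $\langle P(\cdot)w(s),w(s)\rangle$ is constant on $\Delta$, contrary to (3). ∎

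The last lemma is independent of the relaxed solution fixed above.

**Lemma 5.** *Let $v_i,\delta_i$, $1\le i\le N$, be bounded and measurable, and suppose that $(v_1-v_2,\delta_1-\delta_2)$ has an obstruction. Then there are a weight $p$ with $p_i=0$ for $i\ge3$, bounded measurable functions $\omega_i$ and $B$, and $M>0$ with the following property. Consider the functional*
$$\mathcal G(q,\eta)=\int_0^T\Big(\sum q_i\big(\langle\delta_i,x\rangle+\omega_i\big)+\langle B,\eta\rangle+M|\eta|\Big)dt,\qquad x(t)=\int_0^t\Big(\sum q_iv_i+\eta\Big)ds,$$
*on weights $q$ and $\eta\in L^1$ with $x(T)=\int_0^T\sum p_iv_i$. It is minimized by $(p,0)$, and by no pair with $q$ pure.*

*Proof.* Take $E_0$ from Lemma 4, with $w=v_1-v_2$ and $d=\delta_1-\delta_2$. Set $p_2=\frac12\chi_{E_0}$, $p_1=1-p_2$, and
$$\hat x=\int_0^t\sum p_iv_i,\qquad B=\int_0^t\sum p_i\delta_i,\qquad\omega_i=\langle B,v_i\rangle-\langle\delta_i,\hat x\rangle+M\chi_{\{p_i=0\}} .$$
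Put $\varphi=x-\hat x$ and $\varepsilon=\int(|\eta|+\sum q_i\chi_{\{p_i=0\}})$. An integration by parts gives
$$\mathcal G(q,\eta)-\mathcal G(p,0)=\int_0^T\sum(q_i-p_i)\langle\delta_i,\varphi\rangle\,dt+M\varepsilon .$$
Let $\theta=(q_1-\frac12)\chi_{E_0}$. The $L^1$ norm of $q-p-\theta(\mathbf e_1-\mathbf e_2)$ is at most $2\varepsilon$. Hence $\|\varphi-y_\theta\|_\infty\le C\varepsilon$, and in particular $|y_\theta(T)|\le C\varepsilon$. Also $\|y_\theta\|_\infty\le C$.

By Lemma 4, the last integral is therefore at least $\Gamma_T(\theta)-C\varepsilon\ge-C'\varepsilon$, with $C'$ independent of $q,\eta,M$. Take $M>C'$. The difference is then positive if $\varepsilon>0$. If $\varepsilon=0$, it equals $\Gamma_T(\theta)$ with $y_\theta(T)=0$. This is nonnegative, and positive when $q$ is pure. ∎

## MAIN RESULT

**Theorem 2.** *Let $(\hat x,p,v)$ be a solution to (PR′) having a support. Consider the statement*

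**(A)** *there are $u^k\in\mathcal A$, with $p+u^k$ pure, $u^k\to0$ weakly in $L^2$ and $\varphi_{u^k}\to0$ uniformly, such that every $\hat x+\varphi_{u^k}$ is a solution to (P).*

*Then (M) implies (J), and (J) implies (A). If the support is exact, (A) implies (J). If $n=1$, (J) implies (M).*

*In particular, if $L$ satisfies (H) and is concave in $x$, then (P) has a solution if and only if some solution to (PR′) satisfies (M) for some measurable choice of supergradients.*

*Proof.* Choose $u^l\in\mathcal A\cap\mathcal N$, $l\ge1$, such that the functions $\varphi_l=\varphi_{u^l}$ are uniformly dense in $\{\varphi_u:u\in\mathcal A\cap\mathcal N\}$. Then $V(t)=\operatorname{span}\{\varphi_l(t)\}$ for every $t$. In particular, the sets used below are measurable.

*Step 1: (M) implies (J).* Suppose that (J) fails for $i,j$, and put $w=v_i-v_j$, $d=d_i-d_j$. There is a set $E\subset D_{ij}$ of positive measure on which $w(t)\notin V(t)$ and the functions $\rho_i,\rho_j,1/p_i,1/p_j$ are bounded.

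Choose a subspace $W$ of least dimension such that $w\in W$ on a subset of $E$ of positive measure, and replace $E$ by that subset. Every proper subspace of $W$ is now avoided by $w$ a.e. on $E$. Consequently, $\theta\mapsto\int_{E'}\theta w$ maps $L^\infty(E')$ onto $W$ for each $E'\subset E$ of positive measure.

In this step all functions $\theta$ are bounded and vanish off $E$. By Lemma 1,
$$\Gamma_T(\theta)=Q\big(\theta(\mathbf e_i-\mathbf e_j)\big)\ge0\quad\text{if }y_\theta(T)=0.\tag{6}$$
Choose $t_1<t_2$ dividing $E$ into three parts of positive measure. For $t\in[t_1,t_2]$ and $y\in W$, define
$$U(t,y)=\inf\{\Gamma_t(\theta):y_\theta(t)=y\}.$$
We can reach $y$ during $[0,t_1]$ with a control depending linearly on $y$, so $U\le C|y|^2$. We can likewise return from $y$ to $0$ during $[t_2,T]$, so (6) gives $U\ge-C|y|^2$.

Taking infima in the parallelogram identity for $\Gamma_t$ gives the same identity for $U(t,\cdot)$. Being locally bounded, $U(t,\cdot)$ is thus a quadratic form:
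$$U(t,y)=\tfrac12\langle P(t)y,y\rangle,$$
with $P(t)$ symmetric and zero on $W^\perp$. Continuing a control by zero shows that $P$ is nonincreasing. We extend $P$ by constants to $[0,T]$.

Let $t\in E\cap(t_1,t_2)$ be a continuity point of $P$ and a Lebesgue point of $\chi_Ew$ and $\chi_Ed$. Continue a control that reaches $y$ at time $t$ by $\lambda\tau^{-1}\chi_E$ on $[t,t+\tau]$. Taking the infimum and letting $\tau\downarrow0$, we get
$$U(t,y+\lambda w(t))\le U(t,y)+\lambda\langle d(t),y\rangle+C\lambda^2\qquad(\lambda\in\mathbb R).$$
Comparison of the first-order terms in $\lambda$ yields
$$\langle P(t)w(t),y\rangle=\langle d(t),y\rangle\quad\text{for all }y\in W,\text{ for a.e. }t\in E\cap(t_1,t_2).\tag{7}$$

Let $\Delta=[s_1,s_2]\subset(t_1,t_2)$ have rational endpoints and $|E\cap\Delta|>0$. We claim that $P(s_1)\ne P(s_2)$. Otherwise $P$ is constant on $\Delta$. Then (7) gives $\Gamma_T(\theta)=\int\langle Py_\theta',y_\theta\rangle=0$ for every $\theta$ vanishing off $E\cap\Delta$ with $y_\theta(T)=0$. Small multiples of $\theta(\mathbf e_i-\mathbf e_j)$ belong to $\mathcal A$, so $y_\theta(t)\in V(t)$. If $E\cap\Delta$ has positive measure on both sides of $t$, the value $y_\theta(t)$ can be any vector of $W$. Hence $w(t)\in V(t)$ a.e. on $E\cap\Delta$, a contradiction.

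It follows that $W\cap\ker(P(s_1)-P(s_2))$ is a proper subspace of $W$. Since $P(s_1)-P(s_2)\ge0$,
$$\langle(P(s_1)-P(s_2))w(s),w(s)\rangle>0\quad\text{for a.e. }s\in E.$$
Remove from $E\cap(t_1,t_2)$ these countably many null sets, the exceptional set in (7), and the points that are not density points of $E$. Between any two remaining points lies an interval $\Delta$ as above. The remaining set therefore satisfies (2) and (3), and (M) fails.

*Step 2: a compact set of relaxed solutions.* Choose $\tau_l>0$ with $\sum\tau_l\le\frac12$ and $\sum\tau_l\|u^l\|<\infty$. Set $u^*=\sum\tau_lu^l\in\mathcal A\cap\mathcal N$ and $p^*=p+u^*$. From
$$p^*=\Big(1-\sum\tau_l\Big)p+\sum\tau_l(p+u^l)$$
we obtain, componentwise,
$$p\le2p^*,\qquad|u^l|\le(2+\tau_l^{-1})\,p^* .\tag{8}$$
By de la Vallée-Poussin's theorem there is a nondecreasing superlinear function $\Theta(s)\ge s$ such that $\sigma_i=\Theta(\rho_i)$ satisfies $\int\sum p_i^*\sigma_i<\infty$. Fix $M>2\int\sum p_i^*\sigma_i$. Let $X_0$ be the convex set of those $u\in\mathcal N$ for which
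$$p+u\ge\varepsilon p^*\ \text{ for some }\varepsilon>0,\qquad\|\varphi_u\|_\infty<\epsilon_0,\qquad\int_0^T\sum(p_i+u_i)\sigma_i\,dt<M .$$
Let $X$ be its closure in $L^2$, endowed with the weak topology. It is compact and metrizable. It contains $0$, since $su^*\in X_0$ for small $s>0$.

By Fatou's lemma, $\int\sum|u_i|\sigma_i\le2M$ on $X$. Hence $\int\sum|u_i|\rho_i\chi_{\{\rho_i>k\}}\to0$ as $k\to\infty$, uniformly on $X$. By truncation, for any measurable $f_i$ with $|f_i|\le C\rho_i$, the map $u\mapsto\int_0^{\,\cdot}\sum u_if_i$ is continuous from $X$ into the continuous functions with the uniform norm.

In particular $u\mapsto\varphi_u$ is continuous. So is $Q$, because
$$Q(\tilde u)-Q(u)=\int_0^T\sum\tilde u_i\langle d_i,\varphi_{\tilde u}-\varphi_u\rangle\,dt+\int_0^T\sum(\tilde u_i-u_i)\langle d_i,\varphi_u\rangle\,dt .$$
Thus every $u\in X$ belongs to $\mathcal A\cap\mathcal N$ and has $\|\varphi_u\|_\infty\le\epsilon_0$. By Lemma 1 it gives a solution to (PR′).

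*Step 3: (J) implies (A).* The function $F(u)=\|p+u\|_{L^2}^2$ is lower semicontinuous on $X$. By Baire's theorem its continuity points are dense. It suffices to prove that $p+\bar u$ is pure at each continuity point $\bar u$. For then $\hat x+\varphi_{\bar u}$ is admissible for (P) with cost $\min(\mathrm{PR}')$, and such points $\bar u$ approximate $0$.

Suppose that $p+\bar u$ is not pure. There are $i\ne j$, $c>0$ and a set $E\subset D_{ij}$ of positive measure on which $p_i+\bar u_i\ge3c$ and $p_j+\bar u_j\ge3c$. By (J) we may shrink $E$ so that the hypotheses of Lemma 2(b) hold with finitely many of the $u^l$.

Take $\bar u^k\in X_0$ converging weakly to $\bar u$. Since $F(\bar u^k)\to F(\bar u)$, the convergence is strong in $L^2$. So the sets
$$E_k=\{t\in E:\ p_i+\bar u_i^k\ge2c,\ \ p_j+\bar u_j^k\ge2c\}$$
satisfy $|E_k|\to|E|$.

Fix $k$. Let $z_m\in\mathcal N$ be given by Lemma 2(b) for $\theta_m=c\chi_{E_k}\operatorname{sign}\sin mt$. As $m\to\infty$, $\theta_m\to0$ weakly, so the corresponding $\lambda_l$ and $\varphi_{z_m}$ tend to zero uniformly. By (8),
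$$|z_m-\theta_m(\mathbf e_i-\mathbf e_j)|\le o(1)\,p^*$$
componentwise, uniformly in $t$. Moreover,
$$p+\bar u^k+\theta_m(\mathbf e_i-\mathbf e_j)\ge\tfrac12(p+\bar u^k),$$
and $\sigma_i,\sigma_j$ are bounded on $E$. Hence the three conditions defining $X_0$ hold for $\bar u^k+z_m$ when $m$ is large. Also $z_m\to0$ weakly, and
$$F(\bar u^k+z_m)\to F(\bar u^k)+2c^2|E_k| .$$
A diagonal sequence converges to $\bar u$ in $X$ while $F$ tends to $F(\bar u)+2c^2|E|$ along it. This contradicts the continuity of $F$ at $\bar u$.

*Step 4: the converse implications.* Let the support be exact and let (A) hold. By Lemma 1 and Remark 2, $Q(u^k)=0$ for large $k$, so $\varphi_{u^k}(t)\in V(t)$. Where $p_i+u_i^k=1$ we have $\varphi_{u^k}'=v_i-\hat x'$. By Lemma 3, $p_i+u_i^k\to0$ a.e. on the set where $v_i-\hat x'\notin V$. Weak convergence forces $p_i=0$ a.e. on that set, which proves (J).

Now let $n=1$, $w=v_1-v_2$ and $d=d_1-d_2$. For $u\in\mathcal N$ we have $\varphi_u'=u_1w$ and $\psi'=u_1d$, with $u_1=0$ off $D_{12}$. By (4), $d\varphi_u=\psi w$ a.e. on $D_{12}$. Hence $\psi'\varphi_u=\psi\varphi_u'$ a.e., and $\psi/\varphi_u$ is constant on each component of $\{\varphi_u\ne0\}$.

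Under (J), the sets $\{\varphi_l\ne0\}$ cover almost all of $D_{12}\cap\{w\ne0\}$. Thus $d/w$ takes only countably many values there, up to a null set. Remark 3 gives (M).

In the last assertion of the theorem, sufficiency follows from Remark 1. Conversely, by Theorem 1 and Remarks 1 and 2, a solution to (P) solves (PR′) with $p=\mathbf e_1$, and then every $D_{ij}$ with $i\ne j$ is empty. ∎

Condition (C) involves the velocities and the supergradients, but not the weights. Among such conditions, the absence of obstructions is the weakest that gives existence, in the following sense.

**Theorem 3.** *Let $v_i,\delta_i$, $1\le i\le n+1$, be bounded and measurable, with the $v_i(t)$ pairwise distinct. The following are equivalent:*

(i) *none of the pairs $(v_i-v_j,\delta_i-\delta_j)$ has an obstruction;*

(ii) *(P) has a solution for all data $L,\Phi,a,b$ such that (H) holds, $L$ is concave in $x$, and (PR′) has a solution with velocities $v_i$ and supergradients $\delta_i$.*

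*If (i) fails, then (ii) fails for an integrand affine in $x$.*

*Proof.* Theorem 2 shows that (i) implies (ii). If (i) fails, relabel the indices and apply Lemma 5. Take $a=0$, $b=\int\sum p_iv_i$, $\Phi(t)=\{v_1(t),\dots,v_{n+1}(t)\}$, and
$$L=\sum_i\pi_i(t,\xi)\big(\langle\delta_i,x\rangle+\omega_i\big)+\operatorname{dist}(\xi,\Phi(t))^{r+1},\qquad\pi_i=\frac{\prod_{j\ne i}|\xi-v_j|}{\sum_l\prod_{j\ne l}|\xi-v_j|}.$$
Hypothesis (H) holds, an admissible $x$ being provided by Liapunov's theorem. Moreover $L(t,x,v_i)=\langle\delta_i,x\rangle+\omega_i$.

Problem (PR′) amounts to minimizing $\mathcal G(q,0)$, and (P) to doing so over pure $q$. By Lemma 5, $p$ solves the former and no pure weight attains its value. By Remark 2, (P) has no solution. ∎

The case $K=0$, $A=0$ of the next result contains Mariconda's theorem, and hence that of Cellina and Colombo for Carathéodory integrands.

**Theorem 4.** *Let a solution to (PR′) have a support. Suppose that, for $i\ne j$, the set $D_{ij}$ is covered up to a null set by countably many measurable sets, on each of which*
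$$d_i-d_j=A(t)(v_i-v_j)$$
*for some nondecreasing symmetric matrix function $A$ on $[0,T]$, depending on the set. Then (M) holds and (P) has a solution.*

*Proof.* If there were an obstruction, there would be one inside a single set of the covering. Take $E_0$ from Lemma 4. Liapunov's theorem gives $\theta$ with $|\theta|=\frac12\chi_{E_0}$ and $y_\theta(T)=0$. An integration by parts as in (5) gives $\Gamma_T(\theta)=\int\langle Ay_\theta',y_\theta\rangle\le0$, a contradiction. ∎

We turn to two applications to explicit classes of integrands. Fix distinct $c_1,\dots,c_N\in\mathbb R^n$ and bounded measurable $g_1,\dots,g_N:[0,T]\to\mathbb R^n$. A *multi-well problem* is a problem (P) with $\Phi=\mathbb R^n$ and
$$L(t,x,\xi)=\min_{1\le k\le N}\big\{h(t,x,\xi-c_k)+\langle g_k(t),x\rangle+\omega_k(t)\big\}.$$
Here $h$ is a Carathéodory function, concave in $x$ and strictly convex in its last argument, the $\omega_k$ are summable, and $L$ satisfies (H).

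**Theorem 5.** *Every multi-well problem with the given $c_k$ and $g_k$ has a solution if and only if none of the functions*
$$t\mapsto\langle g_k(t)-g_l(t),\,c_k-c_l\rangle,\qquad k\ne l,$$
*is strictly decreasing on a set of positive measure. In particular, a solution always exists when the $g_k$ are constant.*

*Proof.* Assume the condition. The integrand is concave in $x$. Take a solution to (PR′), and choose measurably an index $k(i)$ attaining the minimum in $L(t,\hat x,v_i)$. For a.e. $t$, let $\zeta$ be a subgradient of $L^{**}(t,\hat x,\cdot)$ at $\hat x'$.

By Theorem 1, each $v_i$ with $p_i>0$ minimizes $L(t,\hat x,\cdot)-\langle\zeta,\cdot\rangle$. So $v_i-c_{k(i)}$ minimizes $h(t,\hat x,\cdot)-\langle\zeta,\cdot\rangle$. By strict convexity it is a vector $\eta(t)$ independent of $i$.

Let $\delta(t)$ be a measurable supergradient of $h(t,\cdot,\eta(t))$ at $\hat x(t)$. By Remark 1, $\delta_i=\delta+g_{k(i)}$ is a support with $K=0$. On $D_{ij}$,
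$$v_i-v_j=c_{k(i)}-c_{k(j)},\qquad\delta_i-\delta_j=g_{k(i)}-g_{k(j)} .$$
An obstruction would contain one on which $k(i)$ and $k(j)$ are constant, and Remark 3 excludes this. Hence (M) holds and Theorem 2 applies.

Conversely, suppose that the condition fails, say for the indices $1,2$. By Remark 3, Lemma 5 applies with $v_k=c_k$ and $\delta_k=g_k$. Take its $\omega_k$, put $a=0$, $b=\int\sum p_kc_k$, and
$$h(t,x,\eta)=\langle B(t),\eta\rangle+M|\eta|+|\eta|^{r+1}.$$
Then (H) holds. Given a competitor in (PR′), group its velocities according to the index attaining the minimum. By Jensen's inequality, its cost is at least $\mathcal G(q,\eta)$ for some pair $(q,\eta)$, and $q$ is pure if the competitor is admissible for (P).

The competitor with velocities $c_1,c_2$ and weights $p_1,p_2$ costs at most $\mathcal G(p,0)$. Hence $\inf(\mathrm P)=\min(\mathrm{PR}')=\mathcal G(p,0)$ by Remark 2, and Lemma 5 shows that (P) does not attain this value. ∎

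For integrands of product type, [11, Theorem 5] requires the bipolar to be locally constant where it differs from $L$. For $n=1$ and a positive affine coefficient, this can be removed. A *double tangent* at time $t$ is a line lying below the graph of $g(t,\cdot)|_{\Phi(t)}$ and touching it at two or more points.

**Theorem 6.** *Let $n=1$, and let $L=\ell(t,x)+f(t,x)g(t,\xi)$ satisfy (H), with $\ell,f,g$ Carathéodory and $\ell$ concave in $x$. Suppose that $f(t,x)=f_0(t)+f_1(t)x>0$ within a fixed positive distance of the trajectory of some solution to (PR′). Suppose also that, for a.e. $t$, the slopes of the double tangents are among the values of countably many measurable functions $s_k(t)$, and that no $f_1s_k$ is strictly decreasing on a set of positive measure. Then (P) has a solution.*

*The assumption on the slopes holds automatically if $g$ and $\Phi$ do not depend on $t$ and $f_1$ is constant.*

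*Proof.* Use the support $\delta_i=\delta+f_1g(t,v_i)$, $K=0$, where $\delta$ is a measurable supergradient of $\ell(t,\cdot)$ at $\hat x$. By Theorem 1, a.e. on $D_{12}\cap\{v_1\ne v_2\}$ the line through the two points $(v_i,g(t,v_i))$ is a double tangent. There $(\delta_1-\delta_2)/(v_1-v_2)$ equals one of the $f_1s_k$, so (M) holds by Remark 3.

For the last claim, the open intervals between contact points of different double tangents are disjoint. Hence there are only countably many slopes. ∎

**Example 1.** Let $n=1$, $T=1$, $a=b=0$, $\Phi=\mathbb R$, $r=4$, and
$$L=(\xi^2-1)^2-2\kappa(t)x\xi,$$
with $\kappa$ continuous and nondecreasing. The integrand is affine in $x$ and satisfies (H), and
$$I(x)=\int_0^1(x'^2-1)^2dt+\int_0^1x^2\,d\kappa .$$
The infimum is $0$. It is attained exactly when some admissible $x$ with $|x'|=1$ a.e. vanishes on the support of $d\kappa$, that is, when this support has measure zero. At the relaxed solution $\hat x=0$, $v_{1,2}=\pm1$, the quotient in (M) is $-2\kappa$.

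- For $\kappa(t)=t$ we recover Bolza's functional. So concavity in $x$ does not imply existence.
- For the Cantor function, this relaxed solution satisfies (M), although (C) fails at almost every time.
- For a strictly increasing singular function there is no solution, although $\kappa'=0$ a.e. So (M) cannot be replaced by a sign condition on the a.e. derivative.

**Example 2.** Concavity is also insufficient for autonomous problems. Let $n=2$, $T=1$, $r=6$, $a=(0,0)$, $b=(1,0)$, $\Phi=\{(1,1),(1,-1)\}$, and
$$L=|\xi|^6-(2x_1+x_2\xi_2)^2 .$$
Then (H) holds and $L$ is concave in $x$. We have $I(x)=\frac{20}3+\int_0^1x_2^2\,dt$ with $|x_2'|=1$, and the infimum $\frac{20}{3}$ is not attained.

**Example 3.** For $n=2$, condition (J) is strictly weaker than (M). Let $T=1$, $r=2$, $a=b=0$, and let $E\subset[0,1]$ be closed, nowhere dense and of positive measure. Put $\vartheta(t)=|[0,t]\setminus E|$, $e=(\cos\vartheta,\sin\vartheta)$, and
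$$L=\chi_E(t)\langle x,e(t)^\perp\rangle^2+|\xi|^2 .$$
Let $\Phi(t)=\{\pm e(t)\}$ on $E$, and let $\Phi(t)$ consist of the three cube roots of unity elsewhere. Equal weights on the points of $\Phi(t)$ give the relaxed solution $\hat x=0$. It has the exact support $\delta_i=0$, $K=2\chi_E\,e^\perp\otimes e^\perp$.

Since $e'=0$ a.e. on $E$, a small multiple of $t(1-t)e(t)$ equals $\varphi_u$ for some $u\in\mathcal A\cap\mathcal N$. Variations supported in the gaps of $E$ give $V(t)=\mathbb R^2$ there. So (J) holds.

On the other hand, take $w=2e$ and $P=-S$ on $E$. Then (2) holds, and
$$\langle P(t)w(s),w(s)\rangle=-8\int_{[0,t]\cap E}\sin^2\big(\vartheta(s)-\vartheta(\tau)\big)\,d\tau .$$
As $\vartheta$ is strictly increasing with values in $[0,1]$, the density points of $E$ form an obstruction. Thus (M) fails for this support.
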